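# SHARP CONVERGENCE RATES OF STRING-AVERAGING SCHEMES FOR THE MULTIPLE-SETS SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we estimate the speed of the self-adaptive string-averaging scheme for the multiple-sets split equality problem (MSSEP), with no regularity assumption on the convex sets or the operators. Suppose that the problem has a solution and that the step parameters stay in compact parts of their ranges and change by $O(1/k)$. Then, besides the known weak convergence, the $k$-th displacement is $o(1/k)$, the distances to the sets are $o(k^{-1/2})$ and the residual of the equality is $o(k^{-1/4})$. None of these exponents can be raised, and the first estimate can fail for oscillating parameters. Another step rule, also free of operator norms, improves the last estimate to $o(k^{-1/2})$. For constant steps in the usual range we give explicit bounds, whose order in $k$ and in the string length is attained by the cyclic method. The explicit displacement bound needs only a fixed point of the iteration.

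**Key words:** Hilbert space · Metric projection · String-averaging · Rate of asymptotic regularity.
**2020 AMS Mathematics Classification:** 47J25, 47H09, 41A25, 90C25.

## 1. Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear mappings between real Hilbert spaces, and let $C_1,\dots,C_N\subseteq H_1$ and $Q_1,\dots,Q_M\subseteq H_2$ be nonempty closed convex sets. The MSSEP asks for a pair $z=[x,y]$ with

$$x\in\bigcap_{i=1}^N C_i,\qquad y\in\bigcap_{j=1}^M Q_j,\qquad Ax=By. \tag{1.1}$$

We write $\Gamma$ for its solution set. On $H=H_1\times H_2$ we put

$$Gz=Ax-By,\qquad f(z)=\tfrac12\|Gz\|^2,\qquad \delta(z)=\max_{i,j}\{d(x,C_i),\,d(y,Q_j)\}.$$

Thus $z\in\Gamma$ exactly when $Gz=0$ and $\delta(z)=0$. The case $B=I$ is the multiple-sets split feasibility problem [2], and the case $N=M=1$ is the split equality problem [3].

Anh and Ha [1] combined the string-averaging of Censor et al. [5] with a self-adaptive step of the type used by Dong et al. [4]. A *string* is a finite ordered list of indices, and it determines the product of the corresponding metric projections. Let $\mathcal P_1$ be a convex combination, with positive weights, of such products for the sets $C_i$, in which every index occurs. Let $\mathcal P_2$ be formed likewise from the sets $Q_j$, and let $\mathcal Pz=[\mathcal P_1x,\mathcal P_2y]$. Their scheme is

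$$z^{k+1}=\mathcal P(z^k-\gamma_kG^*Gz^k),\qquad z^1\in H, \tag{1.2}$$

$$\gamma_k=\frac{\rho_kf(z^k)}{\|G^*Gz^k\|^2+\varepsilon_k},\qquad \rho_k\in(0,4),\quad \varepsilon_k>0. \tag{1.3}$$

Their main result [1, Theorem 3.1] is the weak convergence of $\{z^k\}$ to a point of $\Gamma$. It gives no rate.

Rates for string-averaging and related methods are known under linear or Hölder regularity [6, 7]. Without regularity, norm convergence may fail [17], so the quantities to estimate are the displacement $\|z^{k+1}-z^k\|$ and the residuals $\delta(z^k)$ and $\|Gz^k\|$. For a constant step $\gamma\in(0,2/\|G\|^2)$ and $\Gamma\ne\emptyset$, the theory of averaged mappings [8, 9] gives

$$\|z^{k+1}-z^k\|=o(k^{-1/2}),\quad\text{and hence}\quad \delta(z^k)=o(k^{-1/4}). \tag{1.4}$$

The exponent $1/2$ cannot be raised for general averaged mappings [9].

The better estimates

$$\|z^{k+1}-z^k\|=o(1/k),\qquad \delta(z^k)=o(k^{-1/2}) \tag{1.5}$$

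are known in two situations. The first is that of proximal and proximal-gradient methods for one convex objective [9, 10], which include simultaneous projections and alternating projections onto two sets. The second is that of linear subspaces. For cyclic projections onto subspaces, the first estimate in (1.5) is in Badea and Seifert [11] and the second is in Reich and Zalas [12]. For $m$ subspaces and $k$ cycles, Evron et al. [13] gave a lower bound of order $m/k$ for the worst mean square distance, and Swartworth et al. [14] gave an upper bound of order $m^2/k$. These linear upper bounds rest on spectral and numerical range arguments. To our knowledge, (1.5) has not been established even for cyclic projections onto three general convex sets.

Our aim is to prove (1.5) for arbitrary closed convex sets and arbitrary fixed strings. The main tool is an inequality (Lemma 3.1) that replaces the numerical range in the nonlinear setting.

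Section 2 collects auxiliary facts. In Section 3, we prove (1.5) for the scheme (1.2)–(1.3) itself, when $\Gamma\neq\emptyset$ and the parameters stay in compact ranges and vary slowly. Section 4 gives explicit bounds for constant steps, covers inconsistent problems whose iteration has a fixed point, and presents a norm-free step rule with a better rate for $\|Gz^k\|$. The examples of Section 5 show that the exponents and the dependence on the string length are sharp, and that slow variation cannot simply be omitted.

## 2. Preliminaries

For a nonempty closed convex set $\Omega$, the metric projection satisfies

$$\langle u-P_\Omega u,\,w-P_\Omega u\rangle\le0\qquad\forall u\in H,\ w\in\Omega. \tag{2.1}$$

**Lemma 2.1** (see [15]) *If $T:H\to H$ is nonexpansive, $u^k\rightharpoonup u$ and $u^k-Tu^k\to0$, then $Tu=u$.*

**Lemma 2.2** (see [15]) *Let $\Omega\subseteq H$ be nonempty. If $\{\|z^k-z\|\}$ converges for each $z\in\Omega$ and all weak cluster points of $\{z^k\}$ lie in $\Omega$, then $\{z^k\}$ converges weakly to a point of $\Omega$.*

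The next proof uses a potential of a form familiar from the analysis of gradient descent [16].

**Lemma 2.3** *Let $\kappa>0$, and let nonnegative numbers $a_k,e_k,d_k,\psi_k,\sigma_k$ satisfy, for $k\ge2$,*

$$a_k\le a_{k-1}-d_k+\sigma_k,\qquad a_k\le\kappa\sqrt{e_kd_k}+\psi_{k-1}-\psi_k .$$

*Assume that*

$$\Theta:=a_1+4\sum_{k\ge1}\psi_k+\sum_{k\ge2}(4\kappa^2e_k+k^2\sigma_k)<\infty .$$

*Then $k^2a_k\le\Theta$ for all $k$, $\sum_kka_k<\infty$ and $k^2a_k\to0$.*

*Proof.* Let $k\ge2$. Since $3k-2\le4(k-1)$, the first hypothesis gives

$$k^2a_k+(k-1)a_k\le(k-1)^2(a_{k-1}-d_k+\sigma_k)+4(k-1)a_k .$$

The second gives

$$4(k-1)a_k\le(k-1)^2d_k+4\kappa^2e_k+4(k-1)(\psi_{k-1}-\psi_k).$$

Hence $V_k:=k^2a_k+4k\psi_k$ satisfies

$$V_k+(k-1)a_k\le V_{k-1}+4\kappa^2e_k+4\psi_k+k^2\sigma_k .$$

It follows that $V_k\le\Theta$, that $\sum_k ka_k<\infty$ and that $\{V_k\}$ converges. Its limit is zero, because $\sum_kV_k/k<\infty$. □

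## 3. Rates of the self-adaptive scheme for the MSSEP

Let $m$ be the greatest length of a string. For each index of either family, add the weights of the strings that contain it, and let $\alpha>0$ be the least of these sums. For the cyclic method, which has one string in each family, $\alpha=1$.

Extend every string to length $m$ by projections onto the whole space. To each pair $\tau$, consisting of a string for $\mathcal P_1$ and a string for $\mathcal P_2$, assign the product $\lambda_\tau$ of their weights. Let $S_{\tau,l}\subseteq H$ be the Cartesian product of their $l$-th sets. Then

$$\mathcal P=\sum_\tau\lambda_\tau P_{S_{\tau,m}}\cdots P_{S_{\tau,1}},\qquad\sum_\tau\lambda_\tau=1 .$$

For $u,u'\in H$, define

$$w_{\tau,0}(u)=u,\qquad w_{\tau,l}(u)=P_{S_{\tau,l}}w_{\tau,l-1}(u),\qquad g_{\tau,l}(u)=w_{\tau,l-1}(u)-w_{\tau,l}(u),$$

$$D(u,u')=\sum_\tau\lambda_\tau\sum_{l=1}^m\|g_{\tau,l}(u)-g_{\tau,l}(u')\|^2 .$$

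Fix a reference point $p\in H$, and put

$$q(u)=(I-\mathcal P)u-(I-\mathcal P)p,\qquad \Psi(u)=\sum_\tau\lambda_\tau\sum_{l=1}^m\langle g_{\tau,l}(p),\,w_{\tau,l}(p)-w_{\tau,l}(u)\rangle .$$

By (2.1), $\Psi\ge0$. If $p\in\Gamma$, then all $g_{\tau,l}(p)$ vanish and $\Psi=0$. Other points $p$ are needed only for inconsistent problems.

We begin with the basic inequalities.

**Lemma 3.1** *For all $u,u'\in H$,*

$$\|q(u)-q(u')\|^2\le mD(u,u'), \tag{3.1}$$

$$\|\mathcal Pu-\mathcal Pu'\|^2\le\|u-u'\|^2-D(u,u'), \tag{3.2}$$

$$\|\mathcal Pu-\mathcal Pp\|^2\le\|u-p\|^2-D(u,p)-2\Psi(u), \tag{3.3}$$

$$\langle q(u),u'-u\rangle\le m\sqrt{D(u,p)D(u,u')}+\Psi(u')-\Psi(u). \tag{3.4}$$

*Proof.* Since $I-\mathcal P=\sum_\tau\lambda_\tau\sum_lg_{\tau,l}$, the Cauchy–Schwarz inequality gives (3.1).

Fix $\tau$ and omit it from the notation. Put $\Psi_l(u)=\langle g_l(p),w_l(p)-w_l(u)\rangle$. By (2.1),

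$$\langle g_l(u)-g_l(p),\,w_l(u')-w_l(u)\rangle\le\Psi_l(u')-\Psi_l(u). \tag{3.5}$$

Moreover,

$$\begin{aligned}\|w_{l-1}(u)-w_{l-1}(u')\|^2={}&\|w_l(u)-w_l(u')\|^2+\|g_l(u)-g_l(u')\|^2\\&+2\langle g_l(u)-g_l(u'),\,w_l(u)-w_l(u')\rangle .\end{aligned}$$

The last inner product is nonnegative, as one sees by adding (3.5) to the same inequality with $u$ and $u'$ exchanged. For $u'=p$, it is at least $\Psi_l(u)$, by (3.5). Summing over $l$, averaging over $\tau$ and using the convexity of $\|\cdot\|^2$, we obtain (3.2) and (3.3).

Next, $u'-u=w_l(u')-w_l(u)+\sum_{j\le l}(g_j(u')-g_j(u))$. So (3.5) gives

$$\langle g_l(u)-g_l(p),u'-u\rangle\le\Psi_l(u')-\Psi_l(u)+\|g_l(u)-g_l(p)\|\sum_{j=1}^m\|g_j(u')-g_j(u)\| .$$

The sum over $l$ of the last terms is at most

$$m\Big(\sum_l\|g_l(u)-g_l(p)\|^2\Big)^{1/2}\Big(\sum_l\|g_l(u')-g_l(u)\|^2\Big)^{1/2}.$$

Averaging over $\tau$ and applying the Cauchy–Schwarz inequality again, we get (3.4). □

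Now consider any sequence of the form $z^{k+1}=\mathcal Pu^k$, $u^k=z^k-s^k$. For any sequence, $\Delta$ denotes the preceding term minus the present one, so that $\Delta s^k=s^{k-1}-s^k$. Put

$$z_*=\mathcal Pp,\qquad R=\|z^1-z_*\|,\qquad v^k=z^k-z^{k+1},\qquad \hat s^k=s^k+p-z_*,$$

$$\xi_k=\langle\hat s^k,z^k-z_*\rangle,\qquad e_k=\xi_k+D(u^k,p),\qquad D_k=D(u^k,u^{k-1}),\qquad\psi_k=\Psi(u^k).$$

**Lemma 3.2** *Assume that $\|\hat s^k\|^2\le(2-\nu)\xi_k$ for all $k$, where $\nu\in(0,1]$.*

(i) *For $k\geq1$, we have $\|v^k\|^2\le(m+2)e_k$ and*

$$\|z^{k+1}-z_*\|^2\le\|z^k-z_*\|^2-\nu e_k-2\psi_k. \tag{3.6}$$

(ii) *For $k\ge2$,*

$$\|v^k\|^2\le\|v^{k-1}-\Delta s^k\|^2-D_k. \tag{3.7}$$

*If a number $\zeta_k$ satisfies $\|\Delta s^k\|^2\le2\zeta_k$ and $\langle\hat s^k,v^{k-1}\rangle\le\sqrt{\xi_k\zeta_k}$, then*

$$\|v^k\|^2\le2(m+2)\sqrt{e_k(\zeta_k+D_k)}+\psi_{k-1}-\psi_k. \tag{3.8}$$

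(iii) *If $p\in\Gamma$, then*

$$\alpha\,\delta(z^k)^2\le(m+2)e_k,\qquad \nu e_k\le2R\|v^k\|. \tag{3.9}$$

*Proof.* Write $q^k=q(u^k)$ and $E_k=D(u^k,p)$.

(i) We have $v^k=\hat s^k+q^k$ and $q(p)=0$. By (3.1),

$$\|v^k\|\le\sqrt{2\xi_k}+\sqrt{mE_k}\le\sqrt{(m+2)e_k}.$$

Also $u^k-p=z^k-z_*-\hat s^k$, so $\|u^k-p\|^2\le\|z^k-z_*\|^2-\nu\xi_k$. Now (3.3) gives (3.6).

(ii) Since $v^k=\mathcal Pu^{k-1}-\mathcal Pu^k$ and $\Delta u^k=v^{k-1}-\Delta s^k$, (3.7) follows from (3.2). The two expressions $v^k=\hat s^k+q^k$ and $v^k=\Delta u^k-\Delta q^k$ give

$$\|v^k\|^2=\langle\hat s^k,v^{k-1}\rangle-\langle\hat s^k,\Delta s^k\rangle+\langle q^k,\Delta u^k\rangle-\langle v^k,\Delta q^k\rangle .$$

Apply (3.4), with $u=u^k$ and $u'=u^{k-1}$, to the third term, and (3.1) to the fourth. Then

$$\begin{aligned}\|v^k\|^2-\psi_{k-1}+\psi_k&\le3\sqrt{\xi_k\zeta_k}+m\sqrt{E_kD_k}+\big(\sqrt{2\xi_k}+\sqrt{mE_k}\big)\sqrt{mD_k}\\&\le2\big(\sqrt{2\xi_k}+\sqrt{mE_k}\big)\big(\sqrt{2\zeta_k}+\sqrt{mD_k}\big).\end{aligned}$$

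The Cauchy–Schwarz inequality in each bracket gives (3.8).

(iii) Here $z_*=p$ and $\hat s^k=s^k$. If $C_i$ occurs in $\tau$, then the first component of some $w_{\tau,l}(u^k)$ lies in $C_i$. Therefore

$$d(x^k,C_i)^2\le\Big(\|s^k\|+\sum_l\|g_{\tau,l}(u^k)\|\Big)^2\le(m+2)\Big(\xi_k+\sum_l\|g_{\tau,l}(u^k)\|^2\Big).$$

Multiply by $\lambda_\tau$ and sum over these $\tau$, whose total weight is at least $\alpha$. The sets $Q_j$ are treated in the same way. This proves the first inequality. The second follows from (3.6), since $\|z^k-z_*\|^2-\|z^{k+1}-z_*\|^2\le2R\|v^k\|$. □

We impose two conditions on the parameters in (1.3):

**(a)** $0<\inf_k\rho_k\le\sup_k\rho_k<4$ and $0<\inf_k\varepsilon_k\le\sup_k\varepsilon_k<\infty$;

**(b)** $|\rho_{k+1}-\rho_k|+|\varepsilon_{k+1}-\varepsilon_k|=O(1/k)$.

**Theorem 3.1** *Let $\Gamma\ne\emptyset$, and let $\{z^k=[x^k,y^k]\}$ be generated by* (1.2)–(1.3) *under condition* (a). *Then $\{z^k\}$ converges weakly to a solution of* (1.1). *If* (b) *also holds, then $\sum_kk\|z^{k+1}-z^k\|^2<\infty$ and*

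$$\|z^{k+1}-z^k\|=o(1/k),\qquad\delta(z^k)=o(k^{-1/2}),\qquad\|Ax^k-By^k\|=o(k^{-1/4}).$$

*Proof.* Take $p=z_*\in\Gamma$, and put

$$r^k=Gz^k,\qquad f_k=f(z^k),\qquad\mu_k=\frac{\rho_k}{\|G^*r^k\|^2+\varepsilon_k},\qquad h^k=\gamma_kr^k .$$

Then $\gamma_k=\mu_kf_k$, $\hat s^k=s^k=G^*h^k$ and $\xi_k=\gamma_k\|r^k\|^2=2\mu_kf_k^2$. Since $\|s^k\|^2\le\gamma_k\rho_kf_k=\rho_k\xi_k/2$, Lemma 3.2 applies with $\nu=\min\{1,\,2-\sup_k\rho_k/2\}$ and $\psi_k=0$.

By (3.6), $\{\|z^k-z_*\|\}$ is nonincreasing and $\sum_ke_k<\infty$. So the numbers $\mu_k$ lie in an interval $[\mu_-,\mu_+]\subset(0,\infty)$, and

$$2\mu_-f_k^2\le e_k,\qquad\sum_kf_k^2<\infty. \tag{3.10}$$

By (3.9) and (3.10), $\delta(z^k)\to0$ and $f(z^k)\to0$. Both functions are convex and continuous, so all weak cluster points lie in $\Gamma$. Lemma 2.2 gives the weak convergence, as in [1].

Now assume (b), and let $k\ge2$. A bar denotes the mean of the terms with indices $k-1$ and $k$. We omit the index $k$ from means and differences, and $c$ denotes constants independent of $k$. We have

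$$\Delta h=\bar\gamma\,\Delta r+\Delta\gamma\,\bar r,\qquad\Delta\gamma=\bar\mu\,\Delta f+\bar f\,\Delta\mu,\qquad\Delta f=\langle\bar r,\Delta r\rangle,$$

together with $\|\bar r\|^2\le2\bar f$ and $\mu_-\bar f\le\bar\gamma\le\mu_+\bar f$. Since $\Delta(\|G^*r\|^2)=2\langle G^*\bar r,G^*\Delta r\rangle$, conditions (a) and (b) and the boundedness of $\{r^k\}$ give

$$|\Delta\mu|\le c\,(k^{-1}+\|\Delta r\|).$$

Consequently,

$$\begin{aligned}\langle\Delta h,\Delta r\rangle&=\bar\gamma\|\Delta r\|^2+\bar\mu(\Delta f)^2+\bar f\,\Delta\mu\,\Delta f\\&\ge\mu_-\bar f\|\Delta r\|^2-\frac{\bar f^2(\Delta\mu)^2}{4\bar\mu}\\&\ge\mu_-\bar f\|\Delta r\|^2-c\bar f^2(k^{-2}+\|\Delta r\|^2).\end{aligned} \tag{3.11}$$

The same formulas give $\|\Delta h\|\le3\mu_+\bar f\|\Delta r\|+\bar f\,|\Delta\mu|\,\|\bar r\|$, and hence

$$\|\Delta s\|^2\le c\bar f^2(k^{-2}+\|\Delta r\|^2). \tag{3.12}$$

Since $Gv^{k-1}=\Delta r$, we have $\langle\Delta s,v^{k-1}\rangle=\langle\Delta h,\Delta r\rangle$. Thus (3.7), (3.11) and (3.12) yield

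$$\|v^k\|^2\le\|v^{k-1}\|^2-2\mu_-\bar f\|\Delta r\|^2-D_k+c\bar f^2(k^{-2}+\|\Delta r\|^2).$$

Put $d_k=\mu_-\bar f\|\Delta r\|^2+D_k+\bar f^2/k^2$. As $\bar f\to0$, for all large $k$ we obtain

$$\|v^k\|^2\le\|v^{k-1}\|^2-d_k+\sigma_k,\qquad\sigma_k=c\bar f^2/k^2. \tag{3.13}$$

After enlarging finitely many $\sigma_k$, the inequality holds for all $k\ge2$. By (3.10), $\sum_kk^2\sigma_k<\infty$.

Finally, take $\zeta_k=\gamma_k\|\Delta r\|^2+\|\Delta s\|^2$. It is admissible in Lemma 3.2(ii), because $\langle s^k,v^{k-1}\rangle=\gamma_k\langle r^k,\Delta r\rangle$. From $\gamma_k\le2\mu_+\bar f$ and (3.12), we get $\zeta_k+D_k\le cd_k$. So (3.8) becomes

$$\|v^k\|^2\le c\sqrt{e_kd_k}. \tag{3.14}$$

By (3.13), (3.14) and Lemma 2.3, $\sum_kk\|v^k\|^2<\infty$ and $\|v^k\|=o(1/k)$. Then (3.9) gives $e_k=o(1/k)$ and $\delta(z^k)^2=o(1/k)$, and (3.10) gives $\|r^k\|^4=o(1/k)$. □

**Remarks.**

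1. In [1], only $\rho_k\in(0,4)$ is stated, but some further restriction is needed. For $H_1=H_3=\mathbb R$, $A=I$, $B=0$, no constraints and $\rho_k=2^{-k}$, we have $x^{k+1}=(1-\gamma_k)x^k$ with $\gamma_k\le2^{-k-1}$. So $x^k\not\to0$ when $x^1\ne0$.

2. Condition (b) does not appear in [1]. It holds for the parameters $\rho_k=3+1/(k+1)$, $\varepsilon_k=1$ used in the experiments there, and also for some divergent sequences, such as $\rho_k=2+\sin(\ln k)$.

3. Under (a) and (b),
$$\Big\|z^k-\frac1k\sum_{l\le k}z^l\Big\|\le \frac1k\sum_{l<k}l\|v^l\|\to0 .$$
So the Cesàro means converge strongly if and only if the iterates do. Compare the examples for two sets in [18].

## 4. Constant and eventually constant steps for the MSSEP

For a constant step, the argument gives explicit bounds, and its main part does not need $\Gamma\neq\emptyset$. Put $T=\mathcal P(I-\gamma G^*G)$.

**Theorem 4.1** *Let $\gamma>0$ and $\gamma\|G\|^2\le2-\nu$ with $\nu\in(0,1]$. Assume that $T$ has a fixed point $z_*$, and put $R=\|z^1-z_*\|$. Then the sequence $z^{k+1}=Tz^k$ converges weakly to a fixed point of $T$, and*

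$$\|z^{k+1}-z^k\|\le\frac{4(m+2)R}{\nu k}\qquad\forall k\ge1. \tag{4.1}$$

*Moreover, $\sum_kk\|z^{k+1}-z^k\|^2<\infty$ and $\|z^{k+1}-z^k\|=o(1/k)$. If $z_*\in\Gamma$, then the weak limit lies in $\Gamma$,*

$$\|Gz^k\|^2\le\frac{8(m+2)R^2}{\gamma\nu^2k},\qquad\delta(z^k)^2\le\frac{8(m+2)^2R^2}{\alpha\nu^2k}, \tag{4.2}$$

*and both left-hand sides are $o(1/k)$.*

*Proof.* Take $p=z_*-\gamma G^*Gz_*$, so that $\mathcal Pp=z_*$. Then $\hat s^k=\gamma G^*G(z^k-z_*)$ and $\xi_k=\gamma\|G(z^k-z_*)\|^2$. We use the inequality

$$\gamma\|G^*r\|^2\le(2-\nu)\|r\|^2\quad\text{for } r=G(z^k-z_*)\text{ and } r=Gv^{k-1}. \tag{4.3}$$

Its first case is the hypothesis of Lemma 3.2. Put $\zeta_k=\gamma\|Gv^{k-1}\|^2$. Since $\Delta s^k=\gamma G^*Gv^{k-1}$, the second case gives

$$\|\Delta s^k\|^2\le2\zeta_k,\qquad\|v^{k-1}-\Delta s^k\|^2\le\|v^{k-1}\|^2-\nu\zeta_k .$$

Also $\langle\hat s^k,v^{k-1}\rangle\le\sqrt{\xi_k\zeta_k}$. By (3.7) and (3.8), Lemma 2.3 applies with $\nu e_k$ in place of $e_k$ and with

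$$a_k=\|v^k\|^2,\qquad d_k=\nu(\zeta_k+D_k),\qquad\sigma_k=0,\qquad\kappa=2(m+2)/\nu .$$

Indeed, by Lemma 3.2(i),

$$\Theta\le4\kappa^2\sum_{k\ge1}(\nu e_k+2\psi_k)\le4\kappa^2R^2 .$$

This proves all the assertions on the displacement. As $T$ is nonexpansive, weak convergence follows from Lemmas 2.1 and 2.2.

If $z_*\in\Gamma$, then $p=z_*$. By (3.9), $e_k\le8(m+2)R^2/(\nu^2k)$ and $e_k=o(1/k)$. The remaining assertions follow from $\gamma\|Gz^k\|^2\le e_k$ and the first inequality in (3.9). □

The rate $\|Gz^k\|=o(k^{-1/2})$ can be reached without knowing $\|A\|$ or $\|B\|$. Choose any $\gamma_0>0$, put $z^0=z^1$, and use the following rule:

**(γ)** $\gamma_k$ is the largest of the numbers $2^{-j}\gamma_{k-1}$, $j=0,1,\dots$, such that $\gamma_k\|G^*r\|^2\le\|r\|^2$ for both $r=Gz^k$ and $r=Gz^{k-1}-Gz^k$.

The second test compares the step with a Barzilai–Borwein quotient [19]. Both tests use only vectors that (1.2) computes anyway.

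**Theorem 4.2** *Let $\Gamma\ne\emptyset$. The sequence generated by* (1.2) *and* (γ) *converges weakly to a solution of* (1.1), *and*

$$\|z^{k+1}-z^k\|=o(1/k),\qquad\delta(z^k)+\|Ax^k-By^k\|=o(k^{-1/2}).$$

*Proof.* Every $\gamma$ with $\gamma\|G\|^2\le1$ passes both tests. So only finitely many halvings occur, and $\gamma_k$ is constant from some index on. For $z_*\in\Gamma$, the corresponding tail of $\{z^k\}$ satisfies (4.3) with $\nu=1$. The estimates in the proof of Theorem 4.1 used the bound on $\gamma$ only through (4.3), so they hold for this tail. In particular, its weak cluster points lie in $\Gamma$. Weak convergence follows from (3.6) and Lemma 2.2. □

**Remarks.**

1. If every string contains a bounded set, then the nonexpansive mapping $T$ of Theorem 4.1 has bounded range, and so has a fixed point by the Browder–Göhde–Kirk theorem [15]. In this case (4.1) holds even when $\Gamma=\emptyset$.

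2. Taking $G=0$ and one string, we obtain (1.5) for cyclic projections onto any finite family of closed convex sets with a common point.

3. The projections may be replaced by the proximal mappings of proper lower semicontinuous convex functions $\varphi_l$. Add $\varphi_l(w_l(u))-\varphi_l(w_l(p))$ to $\Psi_l(u)$. Since $g_l(u)\in\partial\varphi_l(w_l(u))$, we still have $\Psi_l\ge0$ and (3.5), and the proof of (4.1) uses no other property of projections. Thus (4.1), with $\nu=1$, holds for the iterates of every convex combination of products of at most $m$ proximal mappings that has a fixed point.

## 5. Examples

We first show that (4.1) and (4.2) have the right order in both $k$ and $m$. Complex spaces, with Hermitian product $(\cdot|\cdot)$ linear in the first argument, are regarded as real Hilbert spaces. This does not change adjoints or projections onto complex subspaces. The circulant vectors in the next proof also occur in the study of Bargmann invariants [20].

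**Lemma 5.1** *Let $n\ge3$, and let $W$ be a diagonal operator on a finite-dimensional complex Hilbert space $X$. Assume that each eigenvalue has the form $\varrho e^{\mathrm i\omega}$ with $|\omega|\le\pi$ and $0<\varrho\le\exp(-|\omega|\tan(\pi/n))$. Then there are subspaces $V_1,\dots,V_n$ of a finite-dimensional space $Y\supseteq X$ such that $V_n=X$ and $P_{V_n}\cdots P_{V_1}=W$ on $X$.*

*Proof.* By taking orthogonal sums, we may assume that $\dim X=1$. Put $\zeta=e^{2\pi\mathrm i/n}$, $\phi=\omega/n$ and $w=\varrho^{1/n}e^{\mathrm i\phi}$. Then

$$|w|\,\frac{\cos(|\phi|-\pi/n)}{\cos(\pi/n)}\le\varrho^{1/n}\big(1+|\phi|\tan(\pi/n)\big)\le1 .$$

This says that $w$ lies in the regular polygon with vertices $\zeta^l$. So $w=\sum_{l=0}^{n-1}t_l\zeta^l$ with $t_l\ge0$ and $\sum_lt_l=1$.

The unit vectors $b_j=(\sqrt{t_l}\,\zeta^{-jl})_{l}\in\mathbb C^n$ satisfy $b_n=b_0$ and $(b_{j-1}|b_j)=w$. Take $V_j=\mathbb Cb_j$ and identify $X$ with $V_n$. The product of the projections maps $b_0$ to $w^nb_0=\varrho e^{\mathrm i\omega}b_0$. □

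**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. For all $m\ge9$ and $k\ge1$, each of the inequalities*

$$\|z^{k+1}-z^k\|\ge c\min\Big\{1,\frac mk\Big\},\qquad\|Gz^k\|^2\ge c\min\Big\{1,\frac mk\Big\},\qquad\delta(z^k)^2\ge c\min\Big\{1,\frac{m^2}k\Big\}$$

*holds for the cyclic method with $\gamma=1$ on some finite-dimensional problem with $m$ subspaces $C_i$, $H_2=\{0\}$, $\|G\|\le1$ and $\|z^1\|=1$.*

*Proof.* We construct an orbit that keeps a fixed part of its norm for $k$ cycles and is then concentrated in one direction $b$, where the residual is measured.

Let $n\ge3$, $q=\min\{n,k\}$ and $c_0=e^{-17}/4$. On $X=\mathbb C^{2q-1}$, with coordinates indexed by $|l|<q$, put

$$W=e^{-17/k}\operatorname{diag}(e^{\mathrm i\pi l/k}),\qquad b=\big(\sqrt{q-|l|}/q\big)_l .$$

Then $\|b\|=1$. Since $\tan(\pi/n)\le3\sqrt3/n$ and $3\sqrt3\,\pi<17$, Lemma 5.1 provides $Y$ and $V_1,\dots,V_n$ for $W$.

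The normalized Fejér kernel

$$F(t)=\sum_{|l|<q}\frac{q-|l|}{q^2}e^{\mathrm ilt}=\frac1{q^2}\Big|\sum_{l=0}^{q-1}e^{\mathrm ilt}\Big|^2$$

is nonnegative. Hence

$$\sum_{j=0}^{2k-1}|(W^jb|b)|\le\sum_{j=0}^{2k-1}F(\pi j/k)=\frac{2k}q. \tag{5.1}$$

Let $0\le\eta\le c_0q/k$, $L=I-\eta(\cdot|b)b$ and $T=WL$. Then $\|T\|\le1$ and

$$(T^*)^{k-1}b=(W^*)^{k-1}b-\eta\sum_{j=1}^{k-1}\big((W^*)^jb\,\big|\,b\big)\,(T^*)^{k-1-j}b .$$

By (5.1), this vector has norm at least $4c_0-2\eta k/q\ge2c_0$. Normalizing it, we obtain a unit vector $x^1\in X$ with

$$|(T^{k-1}x^1|b)|\ge2c_0. \tag{5.2}$$

For the first two inequalities, take $n=m$, $H_1=Y$, $C_i=V_i$, $\eta=c_0q/k$ and $Ax=\sqrt\eta\,(x|b)\in\mathbb C$. Then $I-A^*A=L$ on $X$, so $x^k=T^{k-1}x^1$. By (5.2), $\|Gz^k\|^2\ge4c_0^3q/k$. By (3.9), with $z_*=0$ and $\nu=R=1$, we also have $\|z^{k+1}-z^k\|\ge\|Gz^k\|^2/2$.

For the third inequality, take $A=0$, $n=\lfloor m/3\rfloor$, $h=\min\{n,\lfloor\sqrt k\rfloor\}$ and $\theta=\sqrt{c_0/k}$. Let $H_1=Y\oplus\mathbb Cb'$ with $\|b'\|=1$, and put

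$$X_j=(X\ominus\mathbb Cb)\oplus\mathbb C\big(\cos(j\theta)\,b+\sin(j\theta)\,b'\big).$$

Let $C_1,\dots,C_m$ be the list

$$X_1,\dots,X_h,\ X_{h-1},\dots,X_0,\ V_1,\dots,V_n,$$

completed by copies of $X$. On $X$, the first $2h$ projections act as $L$ with

$$\eta=1-\cos^{2h}\theta\le h\theta^2\le c_0q/k .$$

So again $x^k=T^{k-1}x^1$. Since $h\theta\le1$, (5.2) gives

$$\delta(z^k)\ge d(x^k,X_h)=\sin(h\theta)\,|(x^k|b)|\ge c_0h\theta .$$

As $h\ge\frac14\min\{m,\sqrt k\}$, the third inequality follows. □

Together with Theorem 4.1 and the trivial bounds, this determines the worst case of each of the three quantities, up to absolute factors, for the cyclic method with $m\ge9$, $\gamma=1$, $\|G\|\le1$ and $d(z^1,\Gamma)\le1$.

The remaining examples concern Theorem 3.1. In all of them $H_2=\{0\}$ and $0\in\Gamma$.

**Example 5.1** (the first two rates are sharp; compare [11, 12]). Take the orthogonal sum, over $k$, of the last problems constructed above, with $m=9$ and $A=0$. The linear mappings $x^1\mapsto((I-P_{C_i})x^k)_{i\le9}$ have norms at least $\sqrt{c/k}$. Let $t_k>0$ and $t_k\to0$. By the uniform boundedness principle, there is a starting point for which $k\,\delta(z^k)^2/t_k$ is unbounded. By (3.9), so is $k\|z^{k+1}-z^k\|/t_k$.

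**Example 5.2** (the exponent $1/4$ is sharp). Let $H_1=H_3=\ell^2(\mathbb R^2)$, and let $A$ be the orthogonal projection that keeps the second coordinate in each plane. Let $b_n$ be a unit vector of the $n$-th plane with second coordinate $2^{-n}$. Take

$$C_1=\overline{\operatorname{span}}\{b_n\},\qquad C_2=H_1,\qquad \mathcal P_1=\tfrac12(P_{C_1}+I),\qquad x^1=\sum_nb_n/n,$$

and any parameters satisfying (a). We claim that $\|Ax^k\|=O(k^{-\theta})$ fails for every $\theta>1/4$.

Suppose that it holds. We may assume that $\theta<1/3$. Then $s^k=\gamma_kAx^k$ has norm $O(k^{-3\theta})$. From

$$(I-P_{C_1})x^{k+1}=\tfrac12(I-P_{C_1})(x^k-s^k),$$

we get $\|(I-P_{C_1})x^k\|=O(k^{-3\theta})$. Hence $\|AP_{C_1}x^k\|=O(k^{-\theta})$, and so $|\langle x^k,b_n\rangle|\le c2^nk^{-\theta}$. On the other hand,

$$\langle x^{k+1},b_n\rangle=\langle x^k,b_n\rangle-\langle s^k,Ab_n\rangle,\qquad\|Ab_n\|=2^{-n}.$$

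Therefore, with $c$ independent of $n$ and $k$,

$$1/n=\langle x^1,b_n\rangle\le c\,\big(2^nk^{-\theta}+2^{-n}k^{1-3\theta}\big).$$

For $k=16^n$, the right-hand side is $c(2^{n(1-4\theta)}+2^{3n(1-4\theta)})$. This is a contradiction for large $n$.

**Example 5.3** (condition (b) cannot be omitted). In Example 5.2, let $\varepsilon_k=1$ and let $\rho_k$ alternate between $1$ and $2$. Then $\|s^k\|=\rho_k\chi(\|Ax^k\|)$, where $\chi(t)=t^3/(2+2t^2)$ is $1$-Lipschitz. Hence

$$\|\Delta s^k\|\ge\chi(\|Ax^k\|)-2\|v^{k-1}\| .$$

The mapping $\mathcal P_1$ is linear and $\|\mathcal P_1u\|\ge\|u\|/2$. So $v^k=\mathcal P_1(v^{k-1}-\Delta s^k)$ gives $\|\Delta s^k\|\le\|v^{k-1}\|+2\|v^k\|$. Thus

$$\chi(\|Ax^k\|)\le3\|v^{k-1}\|+2\|v^k\| .$$

By Example 5.2, $\|z^{k+1}-z^k\|=O(k^{-t})$ fails for every $t>3/4$.
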